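\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\prev}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pe}{\Rightarrow_p}
\newcommand{\tp}{\operatorname{top}}

\title{Probabilistic entailment of iterated conditionals: a deduction theorem with side premises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A deduction theorem with side premises}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the setting of coherence, a finite p-consistent family $\F$ of conditional events is known to p-entail $E|H$ exactly when the iterated conditional $(E|H)|\C(\F)$ equals 1, where $\C(\F)$ is the conjunction of $\F$. This is a deduction theorem in which all the premises are discharged. We prove one in which any finite family $\Gamma$ of side premises is kept: the relation $\Gamma\pe(E|H)|\C(\F)$ is equivalent to an explicit list of p-entailments without iterated conditionals. The side premises, the antecedent and the consequent may be arbitrary Boolean compounds of conditional events. As usual, an iterated conditional is considered only when its antecedent is not identically zero. We determine when the classical form of the deduction theorem holds. We also show that, when $\Gamma$ has prevision 1, the coherent previsions of the conclusion form either $[0,1]$ or a subset of $\{0,1\}$. For conditional events over explicitly listed constituents, the criterion takes time $2^{|\F|}$ up to a polynomial factor; the problem is coNP-complete, and the base 2 is optimal under the Strong Exponential Time Hypothesis. If the side premises may themselves be iterated conditionals of compounds, the problem becomes $\Pi_2^p$-complete.
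\end{abstract}

\section{Introduction}
Probabilistic theories of human reasoning read \emph{if $H$, then $E$} as a conditional event $E|H$, believed to the degree $P(E|H)$ (see, e.g., Evans \& Over, 2004). The corresponding standard of validity is the p-entailment of Adams (1975). We work in de Finetti's setting of coherence, where conditioning events may have probability zero. Here a family $\F$ p-entails $E|H$, written $\F\pe E|H$, when probability 1 for all the premises forces probability 1 for the conclusion.

Conjoined and iterated conditionals can be treated in this setting as conditional random quantities (Gilio \& Sanfilippo, 2014). Gilio, Pfeifer, and Sanfilippo (2018, Theorem 8) proved that, for a p-consistent family $\F$ of two conditional events with conjunction $\C(\F)$,
\begin{equation}\label{EQ:KNOWN}
\F\pe E|H\quad\Longleftrightarrow\quad (E|H)|\C(\F)=1 .
\end{equation}
They presented (\ref{EQ:KNOWN}) as an analogue of the deduction theorem and proposed to pursue the analogy. Gilio and Sanfilippo (2021, Theorem 7) extended it to any finite number of premises.

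The classical deduction theorem does more than (\ref{EQ:KNOWN}). It allows a reasoner to discharge some assumptions while keeping the others, the \emph{side premises} $\Gamma$. Its literal probabilistic version is false: for logically independent events, $\{B,A\}$ p-entails $B$, but $B$ does not p-entail $B|A$. Gilio, Over, Pfeifer, and Sanfilippo (2024) studied this failure and proved weak deduction theorems, which hold under additional hypotheses. Particular rules involving iterated conditionals have also been analyzed, among them Centering (Sanfilippo, Pfeifer, Over, \& Gilio, 2018) and Weak Contraposition (Castronovo, Pfeifer, \& Sanfilippo, 2026). A different, algebraic, construction of iterated conditionals is given by Castronovo, Flaminio, Godo, and Sanfilippo (2025). To our knowledge, no necessary and sufficient condition has been given for a family of conditional events to p-entail an iterated conditional.

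The main result of this paper, Theorem~\ref{THM:MAIN}, is such a condition. Its form is already visible when the antecedent is a single conditional event $A|H$, with $AH\neq\emptyset$. A finite family $\Gamma$ of conditional events p-entails $(B|K)|(A|H)$ if and only if
\[
\begin{array}{rcl}
\Gamma\cup\{A|H\}&\pe& B|K,\\[2pt]
\Gamma\cup\{\no{A}|H,\;B|K\}&\pe& (\no{K}\vee B)|AH,\\[2pt]
\Gamma\cup\{\no{A}|H,\;\no{B}|K\}&\pe& BK|AH,
\end{array}
\]
where a p-inconsistent family counts as p-entailing everything. The first line is the classical condition. The other two concern the case where the antecedent has probability zero, and in them the consequent becomes a material conditional or a conjunction. The general theorem applies this substitution to arbitrary Boolean compounds of conditional events, in the sense of Flaminio, Gilio, Godo, and Sanfilippo (2022). For $\Gamma=\emptyset$ we recover (\ref{EQ:KNOWN}), now for compound premises and conclusions.

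Section~\ref{SECT:PREL} fixes the definitions. Section~\ref{SECT:ORD} reduces the p-entailment of an iterated conditional from compound premises to a property of the orderings of the constituents. In Section~\ref{SECT:RULES} we use this reduction to find out which of the familiar two-premise rules remain p-valid when only one premise is discharged. Section~\ref{SECT:MAIN} contains the main theorem, the exact scope of the classical form of the deduction theorem, and the possible sets of coherent previsions of the conclusion. In Section~\ref{SECT:LIM} we study the cost of the criterion and the effect of admitting iterated side premises.

\section{Preliminaries}\label{SECT:PREL}
All families in this paper are finite. We fix a finite set $\Omega$ of constituents such that every event under consideration is a subset of $\Omega$. An event and its indicator have the same symbol, $AB$ stands for $A\wedge B$, and $\no{A}$ is the negation of $A$. For $H\neq\emptyset$, the conditional event $E|H$ is true on $EH$, false on $\no{E}H$, and void on $\no{H}$. An event $E$ is identified with $E|\Omega$.

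A conditional random quantity $Z|K$ with prevision $z$ is identified with $ZK+z\no{K}$. An assessment $(z_j)$ on a family $\{Z_j|K_j\}$ is \emph{coherent} if there are no nonempty index set $J$ and real stakes $r_j$ for which the gain $\sum_{j\in J}r_jK_j(Z_j-z_j)$ is positive everywhere on $\bigvee_{j\in J}K_j$.

A \emph{layered probability} $P$ consists of an ordered partition $(L_1,\ldots,L_r)$ of $\Omega$ into \emph{layers} and of a weight $w(\omega)>0$ for each constituent. For $K\neq\emptyset$, let $\tp K$ be the intersection of $K$ with the first layer that meets $K$. The probability $P(\cdot|K)$ is proportional to $w$ on $\tp K$ and vanishes elsewhere. The following representation is standard (see, e.g., Coletti \& Scozzafava, 2002). We include the argument for completeness.

\begin{lemma}\label{LEM:LAYERS}
An assessment $(z_j)$ on $\{Z_j|K_j\}$ is coherent if and only if some layered probability satisfies $z_j=\sum_\omega P(\omega|K_j)Z_j(\omega)$ for all $j$.
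\end{lemma}
\begin{proof}
If $P$ exists, every gain has expectation zero under $P(\cdot|\bigvee_{j\in J}K_j)$, so the assessment is coherent. Conversely, coherence and the separating hyperplane theorem give a probability vector $\lambda$ on $\bigvee_jK_j$ with $\sum_\omega\lambda(\omega)K_j(\omega)(Z_j(\omega)-z_j)=0$ for all $j$. Let $L_1$ be its support, with weights $\lambda$. The required equality holds for the indices with $K_j\cap L_1\neq\emptyset$, and there is at least one such index. Repeat the construction with the remaining indices, whose conditioning events avoid $L_1$. Any constituents left at the end form a last layer. \qed
\end{proof}

A \emph{compound conditional}, or \emph{compound}, is a formula built from conditional events with $\neg,\wedge,\vee$, or one of the constants $0,1$. The conjunction of a family $\F$ of compounds is $\C(\F)$, with $\C(\emptyset)=1$. For a nonconstant compound $s$, let $H(s)$ be the disjunction of its conditioning events. The \emph{reduct} $s_\omega$ is obtained by replacing the conditional events that are true or false at $\omega$ by 1 or 0, and then simplifying the constants.

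\begin{definition}[Flaminio et al., 2022]
The random quantity associated with a compound $s$ is $X_s(\omega)=\prev(s_\omega)$. Here $\prev(0)=0$, $\prev(1)=1$, and, for nonconstant $s$, $\prev(s)$ is the prevision of $X_s$ given $H(s)$.
\end{definition}
The recursion is well founded, because for $\omega\in H(s)$ the reduct $s_\omega$ contains fewer conditional events than $s$. Outside $H(s)$ we have $X_s=\prev(s)$. For a family $\F$ of conditional events, $X_{\C(\F)}$ is the conjunction of Gilio and Sanfilippo.

\begin{definition}\label{DEF:ITER}
Let $s,t$ be compounds, and let $\sigma(s)$ be the event $(X_s>0)$. If $\sigma(s)\neq\emptyset$, the \emph{iterated conditional} $t|s$ is the conditional random quantity
\[
t|s=X_{s\wedge t}+\mu(1-X_s),\qquad \mu=\prev(t|s),
\]
with conditioning event $\sigma(s)$. Thus a bet on $t|s$ is called off when $X_s=0$.
\end{definition}
For conjunctions of conditional events this is Definition 7 of Gilio and Sanfilippo (2021), with the rule for calling off the bet used in the proof of their Theorem 6. We apply the same formula to all compounds. The event $\sigma(s)$ depends on the assessment. As in the cited papers, $t|s$ is not considered under assessments for which $X_s$ is identically zero.

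By an \emph{assessment} on some compounds and iterated conditionals we always mean a coherent assessment which includes all the previsions needed to specify these objects, and under which the iterated conditionals are defined. By Lemma~\ref{LEM:LAYERS}, the assessments are exactly those obtained from a layered probability $P$ through the equations
\begin{align}
\prev(s)&=\sum_{\omega\in H(s)}P(\omega|H(s))\,\prev(s_\omega),\label{EQ:REC}\\
\prev(t|s)&=\frac{\sum_\omega P(\omega|\sigma(s))\,X_{s\wedge t}(\omega)}{\sum_\omega P(\omega|\sigma(s))\,X_s(\omega)},\label{EQ:MU}
\end{align}
provided that $\sigma(s)\neq\emptyset$ for each antecedent $s$. Indeed, (\ref{EQ:MU}) says that the gain $X_{s\wedge t}-\mu X_s$ has expectation zero given $\sigma(s)$.

\begin{definition}
A family $\Gamma$ of compound or iterated conditionals is \emph{p-consistent} if some assessment gives prevision 1 to all its members. It \emph{p-entails} a compound or iterated conditional $Y$, written $\Gamma\pe Y$, if every assessment on $\Gamma\cup\{Y\}$ that gives prevision 1 to all members of $\Gamma$ gives prevision 1 to $Y$.
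\end{definition}
These are the notions of Sanfilippo et al.\ (2018), except that we allow p-entailment to hold vacuously. We write $t|s=1$ when $t|s$ is the constant 1 under every assessment.

\section{Compound conditionals and orderings of the constituents}\label{SECT:ORD}
In this section we show that p-entailment from compound premises can be tested on the orderings of $\Omega$, even when the conclusion is iterated. We then extend (\ref{EQ:KNOWN}) to compounds.

An \emph{ordering} $\pi$ is a list of all the constituents without repetitions. It \emph{satisfies} $E|H$ if the first element of $H$ in $\pi$ belongs to $E$. Satisfaction of compounds, written $\pi\models s$, follows the classical truth tables. Let $\omega\pi$ be the ordering obtained from $\pi$ by moving $\omega$ to the front. Then $\omega\pi\models s$ if and only if $\pi\models s_\omega$. We define the event
\[
s^\pi=\{\omega\in\Omega:\ \omega\pi\models s\}.
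\]
An ordering is \emph{compatible} with a layered probability if it lists $L_1$ first, then $L_2$, and so on.

Given $P$, take independent exponential random variables $T_\omega$ with rates $w(\omega)$. List the constituents layer by layer, and within each layer by increasing $T_\omega$. Let $Q$ be the law of this random ordering. It is positive exactly on the compatible orderings. Orderings are the atoms of the Boolean algebra of conditionals of Flaminio, Godo, and Hosni (2020), and the next lemma is essentially the identification of previsions with the canonical extension of $P$ to that algebra (Flaminio et al., 2022, 2023). The use of random sequences of worlds goes back to van Fraassen (1976).

\begin{lemma}\label{LEM:Q}
For every compound $s$ we have $\prev(s)=Q\{\pi:\pi\models s\}$ and $X_s(\omega)=Q\{\pi:\omega\pi\models s\}$.
\end{lemma}
\begin{proof}
We prove the first equality by induction on the number of conditional events in $s$. It is clear for constants. Let $H=H(s)$. The first element of $H$ in the random ordering is $\omega$ with probability $P(\omega|H)$. By the lack of memory of the exponential law, conditioning on this outcome does not change the law of the relative order of $H\setminus\{\omega\}$. On this outcome, $\pi\models s$ if and only if $\pi\models s_\omega$, and the latter depends only on the relative order of $H\setminus\{\omega\}$. By the induction hypothesis and (\ref{EQ:REC}),
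\[
Q\{\pi:\pi\models s\}=\sum_{\omega\in H}P(\omega|H)\,\prev(s_\omega)=\prev(s).
\]
The second equality is the first one applied to $s_\omega$. \qed
\end{proof}

It follows that $X_s=X_{s\wedge t}+X_{s\wedge\neg t}$, that $\prev(\neg t|s)=1-\prev(t|s)$, and that
\begin{equation}\label{EQ:SUPP}
\sigma(s)=\bigcup\{s^\pi:\ \pi\text{ is compatible with }P\}.
\end{equation}
Moreover, $\prev(s)=1$ if and only if all compatible orderings satisfy $s$.

Let $P_\pi$ be the layered probability whose layers are the singletons, in the order $\pi$. Its only compatible ordering is $\pi$. Under $P_\pi$, the prevision of a compound is its truth value at $\pi$, and $X_s$ is the indicator of $s^\pi$. If $s^\pi\neq\emptyset$, then by (\ref{EQ:MU}) $\prev(t|s)$ is 1 or 0, according to whether or not the first element of $s^\pi$ in $\pi$ belongs to $t^\pi$. These observations show that a family $\Gamma$ of compounds is p-consistent if and only if some ordering satisfies it, and that for every compound $t$
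\begin{equation}\label{EQ:FLAT}
\Gamma\pe t\quad\Longleftrightarrow\quad\text{every ordering that satisfies $\Gamma$ satisfies $t$}.
\end{equation}

The same averaging argument is not available for an iterated conclusion, since its conditioning event $\sigma(s)$ changes when $P$ is replaced by $P_\pi$. The next lemma chooses an ordering for which this change is harmless.

\begin{lemma}\label{LEM:KEY}
Let $P$ be a layered probability with $\sigma(s)\neq\emptyset$. Then $\prev(t|s)<1$ if and only if $\tp\sigma(s)$ meets $\sigma(s\wedge\neg t)$. In that case there are a compatible ordering $\pi$ and a constituent $\omega\in\tp\sigma(s)$ such that:
\begin{enumerate}
\item[(i)] $\omega\pi\models s\wedge\neg t$;
\item[(ii)] in $\pi$, $\omega$ is the first element of its layer and the first element of $s^\pi$.
\end{enumerate}
In particular, $t|s$ is defined and has prevision 0 under $P_\pi$.
\end{lemma}
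\begin{proof}
The first assertion follows from (\ref{EQ:MU}) applied to $\neg t|s$. Let $\omega$ belong to $\tp\sigma(s)$ and to $\sigma(s\wedge\neg t)$. By (\ref{EQ:SUPP}), $\omega\rho\models s\wedge\neg t$ for some compatible ordering $\rho$. Obtain $\pi$ from $\rho$ by moving $\omega$ to the beginning of its own layer. Then $\pi$ is compatible and $\omega\pi=\omega\rho$, which gives (i). Every constituent that precedes $\omega$ in $\pi$ lies in an earlier layer, and hence outside $\sigma(s)$. As $s^\pi\subseteq\sigma(s)$ by (\ref{EQ:SUPP}), we obtain (ii). \qed
\end{proof}

\begin{proposition}\label{PROP:ORD}
Let $\Gamma$ be a family of compounds and let $s,t$ be compounds. The following are equivalent:
\begin{enumerate}
\item[(a)] $\Gamma\pe t|s$;
\item[(b)] no assessment gives prevision 1 to all members of $\Gamma$ and prevision 0 to $t|s$;
\item[(c)] for every ordering $\pi\models\Gamma$ with $s^\pi\neq\emptyset$, the first element of $s^\pi$ in $\pi$ belongs to $t^\pi$.
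\end{enumerate}
\end{proposition}
\begin{proof}
Clearly (a) implies (b). If $\pi$ violates (c), then $P_\pi$ violates (b). Finally, suppose that (a) fails under $P$. All orderings compatible with $P$ satisfy $\Gamma$, so the ordering given by Lemma~\ref{LEM:KEY} violates (c). \qed
\end{proof}

We call the first element of $s^\pi$ in $\pi$ the \emph{selected} constituent, by analogy with the selection functions of Stalnaker (1968).

\begin{remark}\label{REM:CENTER}
If $\pi\models s$, the selected constituent $\omega$ is the first element of $\pi$, and $\omega\pi=\pi$. Hence condition (c), restricted to the orderings that satisfy $s$, says exactly that $\Gamma\cup\{s\}\pe t$.
\end{remark}

The next theorem extends (\ref{EQ:KNOWN}) to compounds. It also shows that one strictly positive probability is enough to test p-entailment.

\begin{theorem}\label{THM:COMPOUND}
Let $\F$ be a p-consistent family of compounds and let $t$ be a compound. The following are equivalent:
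\begin{enumerate}
\item[(i)] $\F\pe t$;
\item[(ii)] $t|\C(\F)=1$;
\item[(iii)] $\prev(t|\C(\F))=1$ under some probability that is positive on every constituent.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $s=\C(\F)$. If (i) holds, then $s$ and $s\wedge t$ are satisfied by the same orderings. Thus $X_{s\wedge t}=X_s$ by Lemma~\ref{LEM:Q}, $\mu=1$ by (\ref{EQ:MU}), and $t|s=X_s+1-X_s=1$.

A positive probability has one layer, so all orderings are compatible with it. Some ordering satisfies $s$, and its first element lies in $\sigma(s)$. Hence $t|s$ is defined, and (ii) implies (iii).

If (i) fails, some ordering satisfies $s\wedge\neg t$. Under any positive probability its first element lies in $\sigma(s\wedge\neg t)\subseteq\sigma(s)=\tp\sigma(s)$. By Lemma~\ref{LEM:KEY}, (iii) fails. \qed
\end{proof}

\section{Side premises and some inference rules}\label{SECT:RULES}
Gilio et al.\ (2018) examined seven p-valid rules with two premises, each of which gives an iterated conditional equal to 1 when both premises are discharged. Here we discharge one premise, say $F|G$, and keep the other. By Proposition~\ref{PROP:ORD} and Remark~\ref{REM:CENTER}, only the orderings that violate $F|G$ need to be checked. For these, $(F|G)^\pi=FG$, so the selected constituent is the first element of $FG$. The events named in each rule are assumed to be logically independent.

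\paragraph{Modus Ponens.} Both versions are p-valid. One is $C|A\pe C|A$. The other is $A\pe C|(C|A)$, where the selected constituent lies in $AC$.

\paragraph{Cut.} Both versions are p-valid:
\[
B|A\pe (C|A)|(C|AB),\qquad C|AB\pe (C|A)|(B|A).
\]
In the first, the selected constituent lies in $ABC$. In the second, it is the first element of $AB$, which lies in $C$ by the side premise. In both cases it makes $C|A$ true.

\paragraph{Bayes.} In the same way $H|A\pe(H|EA)|(E|AH)$ and $E|AH\pe(H|EA)|(H|A)$, since the selected constituent lies in $EAH$.

\paragraph{Or.} We have $C|A\pe (C|(A\vee B))|(C|B)$, since the selected constituent lies in $BC$. The other version is symmetric.

\paragraph{And.} The premise $B|A$ does not p-entail $(BC|A)|(C|A)$. In an ordering that begins with $AB\no{C},A\no{B}C$, the second constituent is selected, and it makes $BC|A$ false. The other version is symmetric.

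\paragraph{Cautious Monotonicity.} The same ordering shows that $B|A$ does not p-entail $(C|AB)|(C|A)$: after $A\no{B}C$ is moved to the front, the first element of $AB$ is still $AB\no{C}$. An ordering that begins with $A\no{B}C,AB\no{C}$ shows that $C|A$ does not p-entail $(C|AB)|(B|A)$.

\paragraph{Modus Tollens.} The inference from $C|A$ to $\no{A}|\no{C}$ is Contraposition, which fails at an ordering that begins with $AC,A\no{C}$. The inference from $\no{C}$ to $\no{A}|(C|A)$ fails at an ordering that begins with $A\no{C}$, because $AC$ is selected.

\section{Side premises and p-entailment}\label{SECT:MAIN}
We now eliminate the orderings from the criterion. Let $\B=(E_1|H_1,\ldots,E_m|H_m)$ list the conditional events occurring in $s$ and $t$. For $\tau\in\{0,1\}^m$ we set
\[
\B^\tau=\{E_i|H_i:\tau_i=1\}\cup\{\no{E}_i|H_i:\tau_i=0\}.
\]
Let $s^\tau$ and $t^\tau$ be the unconditional events obtained from $s$ and $t$ by the substitution
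\begin{equation}\label{EQ:SUBST}
E_i|H_i\ \longmapsto\
\begin{cases}
\no{H}_i\vee E_i,&\text{if }\tau_i=1,\\
E_iH_i,&\text{if }\tau_i=0.
\end{cases}
\end{equation}
When $s^\tau\neq\emptyset$, the object $t^\tau|s^\tau$ is an ordinary conditional event. We can therefore form the compound
\[
s\triangleright t=\bigwedge_{\tau:\,s^\tau\neq\emptyset}\bigl(\neg\C(\B^\tau)\vee (t^\tau|s^\tau)\bigr).
\]

\begin{theorem}[Deduction theorem with side premises]\label{THM:MAIN}
Let $\Gamma$ be a finite family of compounds and let $s,t$ be compounds. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Gamma\pe t|s$;
\item[(ii)] no assessment gives prevision 1 to all members of $\Gamma$ and prevision 0 to $t|s$;
\item[(iii)] $\Gamma\cup\B^\tau\pe t^\tau|s^\tau$ for every $\tau\in\{0,1\}^m$ with $s^\tau\neq\emptyset$;
\item[(iv)] $\Gamma\pe s\triangleright t$.
\end{enumerate}
If $\Gamma$ is p-consistent, they are also equivalent to
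\begin{enumerate}
\item[(v)] $(s\triangleright t)|\C(\Gamma)=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{PROP:ORD}, each of (i) and (ii) is equivalent to condition (c) of that proposition.

Every ordering $\pi$ satisfies $\B^\tau$ for exactly one $\tau$. Fix such $\pi$ and $\tau$. If $\omega\in H_i$, then $\omega\pi$ satisfies $E_i|H_i$ exactly when $\omega\in E_i$. If $\omega\notin H_i$, it does so exactly when $\tau_i=1$. Thus $(E_i|H_i)^\pi$ is the event given in (\ref{EQ:SUBST}). The map $u\mapsto u^\pi$ commutes with the connectives, so
\[
s^\pi=s^\tau,\qquad t^\pi=t^\tau .
\]
Consequently, when $s^\tau\neq\emptyset$, the selected constituent belongs to $t^\pi$ if and only if $\pi$ satisfies the conditional event $t^\tau|s^\tau$.

Condition (c) therefore says that, for every $\tau$ with $s^\tau\neq\emptyset$, each ordering that satisfies $\Gamma\cup\B^\tau$ satisfies $t^\tau|s^\tau$. By (\ref{EQ:FLAT}) this is (iii). It is also the statement that each ordering that satisfies $\Gamma$ satisfies $s\triangleright t$, which by (\ref{EQ:FLAT}) is (iv). For p-consistent $\Gamma$, (iv) and (v) are equivalent by Theorem~\ref{THM:COMPOUND}. \qed
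\end{proof}

We spell out the result for the iterated conditionals in (\ref{EQ:KNOWN}). Let $\F=\{E_1|H_1,\ldots,E_n|H_n\}$ and $V\subseteq\{1,\ldots,n\}$. Let $\F^V$ be obtained from $\F$ by replacing $E_i|H_i$ with $\no{E}_i|H_i$ for $i\in V$, and set
\[
A_V=\bigwedge_{i\in V}E_iH_i\ \wedge\ \bigwedge_{i\notin V}(\no{H}_i\vee E_i).
\]

\begin{corollary}\label{COR:EVENTS}
A family $\Gamma$ of compounds p-entails $(E|H)|\C(\F)$ if and only if $\Gamma\cup\F\pe E|H$ and, for every nonempty $V$ with $A_V\neq\emptyset$,
\[
\Gamma\cup\F^V\cup\{E|H\}\pe(\no{H}\vee E)|A_V,\qquad
\Gamma\cup\F^V\cup\{\no{E}|H\}\pe EH|A_V .
\]
\end{corollary}
\begin{proof}
Apply condition (iii) of Theorem~\ref{THM:MAIN} with $s=\C(\F)$ and $t=E|H$. If $V$ indexes the members of $\F$ to which $\tau$ gives the value 0, then $s^\tau=A_V$. The cases with $V=\emptyset$ concern the orderings that satisfy $s$. By Remark~\ref{REM:CENTER} they amount to $\Gamma\cup\F\pe E|H$. \qed
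\end{proof}

When $\Gamma$ consists of conditional events, all these conditions are p-entailments among conditional events. The case $n=1$ is the one displayed in the Introduction. The next result says when the classical condition alone is enough.

\begin{corollary}\label{COR:CLASSICAL}
Let $\Gamma$ be a family of compounds and let $s$ be a compound. The equivalence
\begin{equation}\label{EQ:CLASSICAL}
\Gamma\cup\{s\}\pe t\quad\Longleftrightarrow\quad\Gamma\pe t|s
\end{equation}
holds for all compounds $t$ if and only if $\Gamma\pe\gamma|s$ for every $\gamma\in\Gamma$. In particular, it holds in each of the following cases:
\begin{enumerate}
\item[(a)] $s\pe\gamma$ for every $\gamma\in\Gamma$, which includes the case $\Gamma=\emptyset$;
\item[(b)] $\Gamma\pe s$;
\item[(c)] $s=\C(\F)$, the families $\F$ and $\Gamma$ consist of conditional events, and no member of $\Gamma$ is false at a constituent where the quasi conjunction of $\F$ is true, that is, where some member of $\F$ is true and none is false.
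\end{enumerate}
\end{corollary}
\begin{proof}
The implication from right to left in (\ref{EQ:CLASSICAL}) always holds, by Remark~\ref{REM:CENTER}. Taking $t=\gamma$ shows that the stated condition is necessary. By Proposition~\ref{PROP:ORD}, the condition says that $\omega\pi\models\Gamma$ whenever $\pi\models\Gamma$ and $\omega$ is selected. As $\omega\pi\models s$, the relation $\Gamma\cup\{s\}\pe t$ then gives $\omega\pi\models t$. So the condition is sufficient.

In case (a), $\omega\pi\models\Gamma$ because $\omega\pi\models s$. In case (b), $\omega\pi=\pi$. In case (c), either $\pi\models s$ and $\omega\pi=\pi$, or $\omega$ makes some member of $\F$ true and none false. Then $\omega$ makes no member of $\Gamma$ false, so $\omega\pi\models\Gamma$. \qed
\end{proof}

Hypothesis (b) is of the kind used in the weak deduction theorems of Gilio et al.\ (2024). We next describe the previsions that remain coherent when p-entailment fails.

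\begin{theorem}\label{THM:VALUES}
Let $\Gamma$ be a family of compounds and let $s,t$ be compounds. Let $M$ be the set of values of $\prev(t|s)$ over the assessments that give prevision 1 to all members of $\Gamma$. Then $M=[0,1]$ or $M\subseteq\{0,1\}$. If $\Gamma=\emptyset$, then $M\neq\{0,1\}$.
\end{theorem}
\begin{proof}
Suppose that some $P$ gives prevision 1 to $\Gamma$ and a prevision in $(0,1)$ to $t|s$. Lemma~\ref{LEM:KEY}, applied to $t$ and to $\neg t$, shows that $0,1\in M$.

Keep the layers of $P$ and vary the weights. The compatible orderings do not change. Hence $\sigma(s)$ does not change, and $\Gamma$ keeps prevision 1. By (\ref{EQ:REC}) and (\ref{EQ:MU}), $\prev(t|s)$ is a continuous function of $w$ on the connected set $(0,\infty)^\Omega$.

Take $\pi$ and $\omega$ as in Lemma~\ref{LEM:KEY}, and give weight $\varepsilon^k$ to the $k$-th element of $\pi$. As $\varepsilon\to0$, we have $Q(\pi)\to1$ and $P(\omega|\sigma(s))\to1$. Hence $X_{s\wedge\neg t}(\omega)\to1$, and $\prev(t|s)\to0$. The same construction for $\neg t$ gives values tending to 1. Therefore $M=[0,1]$.

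Now let $\Gamma=\emptyset$ and $0,1\in M$. By (\ref{EQ:MU}) and Lemma~\ref{LEM:Q}, each of $s\wedge t$ and $s\wedge\neg t$ is satisfied by some ordering. Under a positive probability, $\sigma(s\wedge t)$ and $\sigma(s\wedge\neg t)$ are then nonempty subsets of $\sigma(s)=\tp\sigma(s)$. By Lemma~\ref{LEM:KEY}, $0<\prev(t|s)<1$. \qed
\end{proof}

\begin{example}[The coherent values need not form an interval]\label{EX:GAP}
Assume that $AH$, $\no{A}H$ and $\no{H}$ are possible. Let $s=A|H$, $t=\no{H}$ and $x=P(A|H)$. Then $X_s=AH+x\no{H}$ and $X_{s\wedge t}=x\no{H}$, with expectations $x$ and $xP(\no{H})$. By (\ref{EQ:MU}),
\begin{equation}\label{EQ:GAP}
\prev[\no{H}|(A|H)]=
\begin{cases}
P(\no{H}),&\text{if }x>0,\\
0,&\text{if }x=0.
\end{cases}
\end{equation}
Every $x\in[0,1]$ is coherent with $P(\no{H})=1$. Thus $M=\{0,1\}$ for $\Gamma=\{\no{H}\}$.
\end{example}

\begin{example}[Weak Transitivity]
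Let $A,B,C$ be logically independent, $\F=\{C|B,B|A\}$ and $\Gamma=\{A|(A\vee B)\}$. It is known that $\Gamma\cup\F\pe C|A$ (Gilio \& Sanfilippo, 2021, Example 1). We apply Corollary~\ref{COR:EVENTS} to $(C|A)|\C(\F)$.

If $B|A$ is negated in $\F^V$, then $A_V=ABC$ and both conditions are trivial. If only $C|B$ is negated, then $A_V=BC$, and the only nontrivial condition is
\[
\Gamma\cup\{\no{C}|B,\ B|A,\ \no{C}|A\}\pe A|BC .
\]
It fails at an ordering that begins with $AB\no{C},\no{A}BC$. So $\Gamma$ does not p-entail $(C|A)|\C(\F)$. The criterion also supplies a side premise that repairs the inference:
\[
\{A|(A\vee B),\ A|BC\}\pe (C|A)|((C|B)\wedge(B|A)).
\]
\end{example}

\section{Complexity and iterated side premises}\label{SECT:LIM}
In this section we give two results on the limits of any such characterization. The input lists the constituents and gives each event as a subset of $\Omega$, so that no hardness comes from propositional reasoning about the events.

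\subsection{The number of cases}
Corollary~\ref{COR:EVENTS} has a case for each subset of $\F$. We show that this cost is essentially unavoidable under the Strong Exponential Time Hypothesis (SETH; see Impagliazzo \& Paturi, 2001). The hypothesis states that there is no $c<2$ such that, for every $k$, satisfiability of $k$-CNF formulas with $\nu$ variables is decidable in time $c^\nu$ times a polynomial. Our coding of groups of variables by subsets is in the spirit of Cygan et al.\ (2016).

\begin{theorem}\label{THM:HARD}
Consider the problem of deciding whether $\Gamma\pe(E|H)|\C(\F)$, where $\Gamma$ and $\F$ are families of conditional events over listed constituents and $n=|\F|$.
\begin{enumerate}
\item[(i)] It is decidable in time $2^n$ times a polynomial in the input size, and in polynomial time if $\Gamma=\emptyset$.
\item[(ii)] It is coNP-complete, even when $\Gamma\cup\F$ is p-consistent and p-entails $E|H$.
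\item[(iii)] Under SETH, for no $c<2$ is it decidable in time $c^n$ times a polynomial in the input size.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We recall the usual consistency test (Adams, 1975; Goldszmidt \& Pearl, 1991). Given a family of conditional events, repeatedly pick a constituent that makes some remaining member true and none false, and delete the members that it makes true. If the family is emptied, an ordering that begins with the successive picks satisfies it. Conversely, if $\pi$ satisfies the family, the first element of $\pi$ in the union of the remaining conditioning events is always an available pick. By (\ref{EQ:FLAT}), a family p-entails $E|H$ exactly when the test fails after $\no{E}|H$ is added. So p-entailment among conditional events takes polynomial time, and (i) follows from Corollaries~\ref{COR:EVENTS} and~\ref{COR:CLASSICAL}.

(ii) An ordering that violates condition (c) of Proposition~\ref{PROP:ORD} can be checked in polynomial time, so the problem is in coNP.

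For hardness, fix $k$ and integers $b\geq2$, $d\geq1$ with $2^d\leq\binom{b}{\lfloor b/2\rfloor}$. Let $\varphi$ be a $k$-CNF formula with $\nu$ variables and at least one non-tautological clause. Divide the variables into $\lceil\nu/d\rceil$ groups of size at most $d$. Give group $j$ its own set $N_j$ of $b$ indices. Code its truth assignments $\beta$ by distinct subsets $S_{j,\beta}\subseteq N_j$ of size $\lfloor b/2\rfloor$.

For each clause, let $J$ be the set of groups that it meets. For each choice $(\beta_j)_{j\in J}$ of assignments that falsifies the clause, put the set $\bigcup_{j\in J}(N_j\setminus S_{j,\beta_j})$ into a family $\D$. For a total assignment $\alpha=(\alpha_j)$, let $S_\alpha=\bigcup_jS_{j,\alpha_j}$. Distinct sets of equal size are not nested, so $S_\alpha$ avoids the set produced by $(\beta_j)_{j\in J}$ exactly when $\alpha_j=\beta_j$ for all $j\in J$. Hence
\begin{equation}\label{EQ:HIT}
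\alpha\text{ satisfies }\varphi\quad\Longleftrightarrow\quad S_\alpha\text{ meets every }D\in\D .
\end{equation}

The family $\F$ has a conditional event for each index $i\in\bigcup_jN_j$. The constituents, and the values of these conditional events, are as follows:
\begin{itemize}
\item a constituent $z$, at which all of them are true;
\item for each $D\in\D$ a constituent $y_D$, at which those with $i\in D$ are void and the others are true;
\item for each $j$ and $\beta$ a constituent $u_{j,\beta}$, at which those with $i\in S_{j,\beta}$ are false, those with $i\in N_j\setminus S_{j,\beta}$ are true, and the others are void.
\end{itemize}
Let $\Gamma=\{y_D|(y_D\vee z):D\in\D\}$ and $E|H=\no{z}|\Omega$. For fixed $k,b,d$ the construction takes polynomial time. An ordering satisfies $\Gamma$ exactly when every $y_D$ precedes $z$. As $\D\neq\emptyset$, we have $\Gamma\cup\F\pe\no{z}$. An ordering that begins with all the $y_D$, followed by $z$, shows that $\Gamma\cup\F$ is p-consistent.

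Let $\pi\models\Gamma$, and let $V$ index the members of $\F$ that $\pi$ violates. Then
\[
\C(\F)^\pi=A_V=\{z\}\cup\{y_D:\ D\cap V=\emptyset\}.
\]
So $z$ is selected exactly when $V$ meets every $D\in\D$. By Proposition~\ref{PROP:ORD}, the p-entailment $\Gamma\pe\no{z}|\C(\F)$ fails if and only if this happens for some $\pi\models\Gamma$.

Suppose that it does, and let $u_{j,\alpha_j}$ be the first of the constituents $u_{j,\beta}$ in $\pi$. Only the $u_{j,\beta}$ can falsify a conditional event with index in $N_j$, and the first of them makes true those with index outside $S_{j,\alpha_j}$. Thus $V\subseteq S_\alpha$, and $\alpha$ satisfies $\varphi$ by (\ref{EQ:HIT}). Conversely, if $\alpha$ satisfies $\varphi$, list the constituents $u_{j,\alpha_j}$ first and $z$ last. This ordering satisfies $\Gamma$ and has $V=S_\alpha$.

Therefore the p-entailment holds if and only if $\varphi$ is unsatisfiable. Taking $k=3$, $b=2$, $d=1$ proves (ii).

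(iii) We may assume $1<c<2$. With $d=\lfloor\log_2\binom{b}{\lfloor b/2\rfloor}\rfloor$ we have $b/d\to1$ as $b\to\infty$. Fix $b$, independently of $k$, such that $c^{b/d}<2$. In the reduction $n\leq b\nu/d+b$. An algorithm with running time $c^n$ times a polynomial would thus decide $k$-CNF satisfiability, for every $k$, in time $(c^{b/d})^\nu$ times a polynomial. This contradicts SETH. \qed
\end{proof}

\subsection{Iterated conditionals as side premises}
Theorem~\ref{THM:MAIN} does not extend to families $\Gamma$ that contain iterated conditionals. With $A,H$ as in Example~\ref{EX:GAP}, formula (\ref{EQ:GAP}) gives
\begin{equation}\label{EQ:OPEN}
\prev[\no{H}|(A|H)]=\prev[\no{H}|(\no{A}|H)]=1
\ \Longleftrightarrow\ P(H)=0\text{ and }0<P(A|H)<1 .
\end{equation}
These two premises exclude $P(A|H)=0$, yet they do not p-entail $A|H$. So conditions (i) and (ii) of the theorem are no longer equivalent. A finite criterion still exists, with ordered partitions in place of orderings. Notice that, by (\ref{EQ:SUPP}), $\sigma(s)$ and $\tp\sigma(s)$ depend only on the layers.

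\begin{theorem}\label{THM:ITER}
Let $s_j,t_j$ be compounds for $j=0,\ldots,r$, and let $\Gamma=\{t_1|s_1,\ldots,t_r|s_r\}$. Then $\Gamma\pe t_0|s_0$ if and only if, for every ordered partition of $\Omega$ under which all the $\sigma(s_j)$ are nonempty, the condition
\[
\tp\sigma(s_j)\cap\sigma(s_j\wedge\neg t_j)=\emptyset
\]
holds for $j=0$ whenever it holds for $j=1,\ldots,r$. With listed constituents, deciding this is $\Pi_2^p$-complete, even when $\Gamma$ is p-consistent and the conclusion is a conditional event.
\end{theorem}
\begin{proof}
By Lemma~\ref{LEM:KEY}, the displayed condition is equivalent to $\prev(t_j|s_j)=1$, whatever the weights. This proves the criterion. Given an ordered partition, membership in $\sigma(u)$ for a compound $u$ is an NP question, by (\ref{EQ:SUPP}). A partition that violates the criterion can thus be guessed and then checked with an NP oracle. So the problem is in $\Pi_2^p$.

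For hardness we use the $\Sigma_2^p$-complete problem of deciding the truth of $\exists\xi\,\forall\eta\,\varphi(\xi,\eta)$, where $\varphi$ is a Boolean formula (Stockmeyer, 1976). Take a constituent $o$, and two constituents $a_i,b_i$ for each variable $i$ and for one further index $0$. Put $H_i=a_i\vee b_i$ and $c_i=a_i|H_i$. Let $\varphi(c)$ be the compound obtained by substituting $c_i$ for each variable $i$. Let $\Gamma$ consist of $(\varphi(c)\vee c_0)|1$, whose prevision is that of the compound $\varphi(c)\vee c_0$, and of
\[
\no{H}_i|(a_i|H_i),\qquad \no{H}_i|(b_i|H_i)\qquad\text{for each universal variable }i.
\]
The $H_i$ are disjoint, so the truth values of the $c_i$ are independent under $Q$.

Suppose that an assessment gives prevision 1 to $\Gamma$ and $P(c_0)<1$. For each existential variable choose a truth value that $c_i$ takes with positive probability, and call the resulting assignment $\xi$. By (\ref{EQ:OPEN}) and independence, for every $\eta$ there is positive probability that the $c_i$ take the values $(\xi,\eta)$ and $c_0$ is false. Since $\varphi(c)\vee c_0$ has prevision 1, $\varphi(\xi,\eta)$ is true for every $\eta$.

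Conversely, suppose that $\varphi(\xi,\eta)$ is true for some $\xi$ and all $\eta$. Let the first layer be $\{o\}$. Let the second contain $b_0$, both $a_i$ and $b_i$ for each universal variable, and, for each existential variable, $a_i$ if $\xi$ makes it true and $b_i$ otherwise. The remaining constituents form a third layer. Then $\Gamma$ has prevision 1 and $P(c_0)=0$.

Thus $\Gamma\pe c_0$ if and only if the quantified formula is false. The same layers, with $a_0$ and $b_0$ exchanged and with any $\xi$, show that $\Gamma$ is p-consistent. \qed
\end{proof}

With compound side premises the problem is in coNP, by Proposition~\ref{PROP:ORD}. Hence there is no polynomial-time translation that eliminates iterated side premises, unless $\Pi_2^p=\mathrm{coNP}$.

\section{Concluding remarks}
We have extended the characterization (\ref{EQ:KNOWN}) to compound premises and conclusions, and to inferences in which only some of the premises are discharged. For finite families of compound side premises, the p-entailment of an iterated conditional reduces, through the substitution (\ref{EQ:SUBST}), to p-entailments of conditional events. The classical form of the deduction theorem holds for an antecedent $s$ exactly when the side premises p-entail each of themselves conditionally on $s$. Discharging a single premise also separates the familiar rules: Modus Ponens, Cut, Bayes and Or remain p-valid, while And, Cautious Monotonicity and Modus Tollens do not. Whether people are sensitive to this difference could be tested experimentally.

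Our results concern one level of iteration and premises with prevision exactly 1. Deeper nestings, and bounds on the conclusion when the side premises are only highly probable, are not treated here.

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Adams, E. W. (1975). \emph{The logic of conditionals}. Dordrecht: Reidel.
\item Castronovo, L., Flaminio, T., Godo, L., \& Sanfilippo, G. (2025). Towards an algebraic and probabilistic setting for iterated Boolean conditionals. In \emph{Proceedings of ECSQARU 2025}. Springer.
\item Castronovo, L., Pfeifer, N., \& Sanfilippo, G. (2026). Probabilistic Weak Contraposition. arXiv:2611.39500.
\item Coletti, G., \& Scozzafava, R. (2002). \emph{Probabilistic logic in a coherent setting}. Dordrecht: Kluwer.
\item Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., \& Wahlstr\"om, M. (2016). On problems as hard as CNF-SAT. \emph{ACM Transactions on Algorithms, 12}(3).
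\item Evans, J. St. B. T., \& Over, D. E. (2004). \emph{If}. Oxford: Oxford University Press.
\item Flaminio, T., Gilio, A., Godo, L., \& Sanfilippo, G. (2022). Compound conditionals as random quantities and Boolean algebras. In \emph{Proceedings of KR 2022}. arXiv:2204.14131.
\item Flaminio, T., Gilio, A., Godo, L., \& Sanfilippo, G. (2023). On conditional probabilities and their canonical extensions to Boolean algebras of compound conditionals. \emph{International Journal of Approximate Reasoning, 159}.
\item Flaminio, T., Godo, L., \& Hosni, H. (2020). Boolean algebras of conditionals, probability and logic. \emph{Artificial Intelligence, 286}, 103347.
\item Gilio, A., Over, D. E., Pfeifer, N., \& Sanfilippo, G. (2024). On trivalent logics, probabilistic weak deduction theorems, and a general import-export principle. \emph{Artificial Intelligence, 337}, 104229.
\item Gilio, A., Pfeifer, N., \& Sanfilippo, G. (2018). Probabilistic entailment and iterated conditionals. arXiv:1804.06187. Published in \emph{Logic and uncertainty in the human mind}, Routledge, 2020.
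\item Gilio, A., \& Sanfilippo, G. (2014). Conditional random quantities and compounds of conditionals. \emph{Studia Logica, 102}, 709--729.
\item Gilio, A., \& Sanfilippo, G. (2021). Iterated conditionals and characterization of p-entailment. In \emph{Proceedings of ECSQARU 2021}. arXiv:2109.04776.
\item Goldszmidt, M., \& Pearl, J. (1991). On the consistency of defeasible databases. \emph{Artificial Intelligence, 52}, 121--149.
\item Impagliazzo, R., \& Paturi, R. (2001). On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences, 62}, 367--375.
\item Sanfilippo, G., Pfeifer, N., Over, D. E., \& Gilio, A. (2018). Probabilistic inferences from conjoined to iterated conditionals. \emph{International Journal of Approximate Reasoning, 93}, 103--118.
\item Stalnaker, R. (1968). A theory of conditionals. In N. Rescher (Ed.), \emph{Studies in logical theory}. Oxford: Blackwell.
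\item Stockmeyer, L. J. (1976). The polynomial-time hierarchy. \emph{Theoretical Computer Science, 3}, 1--22.
\item van Fraassen, B. C. (1976). Probabilities of conditionals. In W. L. Harper \& C. A. Hooker (Eds.), \emph{Foundations of probability theory, statistical inference, and statistical theories of science} (Vol.~1). Dordrecht: Reidel.
\end{list}
\endgroup
\end{document}
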